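# Sharp Distribution Matching Guarantees for Noise-Injected Deep InfoMax in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-injected Deep InfoMax (DIM) learns normally distributed representations by maximizing mutual information across a Gaussian channel. Its existing guarantee describes encoders that attain the channel capacity exactly, which training does not achieve. We determine what the objective guarantees away from the optimum. For embedding dimension $d$, noise level $\sigma\le 1$ and a gap of at most $\delta$ to capacity, the worst-case squared Wasserstein distance between the embeddings and $\mathcal N(0,\mathrm I)$ is

$$
\min\Big\{d,\ \delta+\frac{\sigma^2d^2}{d+\log_+(1/\delta)}\Big\}
$$

up to absolute constants. No assumption beyond normalization is needed. The proof shows that the objective at one noise level controls the objective at much smaller noise levels. We also lower the capacity bound when augmentations retain only finitely many nats, and show that the exponent of the correction has the optimal order in every dimension. In dimensions 8 and 24, embeddings built on the $E_8$ and Leech lattices attain the asymptotically optimal exponent up to a factor $1+\sigma^2$.

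## 1 Introduction

Representations with a known distribution are convenient for generative modeling, statistical testing and outlier detection. Learning them is referred to as distribution matching (DM). Within self-supervised representation learning (SSRL), DM is usually enforced by an adversarial network (Hjelm et al., 2019) or by an explicit regularizer (Balestriero & LeCun, 2025).

Butakov et al. (2025) observed that noise injection can do the same job. They normalize the output of an encoder $f$, add $Z\sim\mathcal N(0,\sigma^2\mathrm I)$, and maximize $I(f(X');f(X)+Z)$, where $X'$ is an augmentation of $X$. Their main theorem bounds this objective by the Gaussian channel capacity. Equality holds exactly for encoders that are weakly invariant and have Gaussian output.

That theorem does not say how good an encoder with a positive gap must be. Results from other fields cover parts of the question. Talagrand's inequality controls the noisy embeddings $f(X)+Z$, but leaves an error of $\sigma\sqrt d$ for $f(X)$ however small the gap is. Deconvolution inequalities give a logarithmic rate in dimension one (Calmon et al., 2018) or in a fixed dimension (Nguyen, 2013). On the other hand, good channel codes stay far from Gaussian as the dimension grows (Polyanskiy & Verdú, 2014). Since embeddings range from two to thousands of coordinates, the dependence on $d$ is the central issue.

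Our contributions are as follows:

1. We prove that a small gap at noise level $\sigma$ forces a small gap at all noise levels down to an explicit resolution (Theorem 3.3).
2. We make the Gaussian DM theorem quantitative (Theorem 3.4) and show that the resulting Wasserstein bound is optimal jointly in the dimension, the gap and the noise level $\sigma\le1$ (Theorem 3.5). This is our main result.
3. We strengthen the capacity bound for lossy augmentations, uniformly in the dimension, and relate the optimal correction to sphere packing (Theorems 3.7 and 3.8).

Section 2 fixes notation and recalls the known guarantee. Section 3 contains the results, Section 4 compares them with related work, and Section 5 discusses their limits. All proofs are in Appendix A, and the lattice construction is in Appendix B.

## 2 Background

In this section, we collect the standard tools used below and then state the theorem that we improve.

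### 2.1 Preliminaries

Logarithms are natural, and $\log_+=\max\{\log,0\}$. We write $h$ for differential entropy, $H$ for Shannon entropy, $\mathrm D$ for the Kullback–Leibler divergence, $\mathrm{TV}\in[0,1]$ for total variation, and $W_2$ for the quadratic Wasserstein distance. These symbols apply both to random vectors and to their laws.

Let $\gamma=\mathcal N(0,\mathrm I)$ on $\mathbb R^d$. The vector $Z_v\sim\mathcal N(0,v\mathrm I)$ has density $\phi_v$ and is independent of everything else. The relative Fisher information of a law $\mu$ is $\mathcal J(\mu)=\int\|\nabla\log(d\mu/d\gamma)\|^2d\mu$, taken to be infinite when undefined.

**Statement 2.1** (Talagrand, 1996; Otto & Villani, 2000). *Let $U\sim\mu$ have a finite second moment. Let $\mu_v$ be the law of $(U+Z_v)/\sqrt{1+v}$, and put $M(v)=\mathrm D(\mu_v\|\gamma)$. For $0<v<w$,*

$$
W_2^2(\mu_v,\gamma)\le 2M(v),\qquad
W_2^2(\mu_v,\mu_w)\le\frac{w-v}{2}\big(M(v)-M(w)\big),\qquad
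\mathrm D(\mu\|\gamma)\le M(v)+\frac v2\mathcal J(\mu).
$$

The first bound is Talagrand's inequality. For the others, note that $\mu_v$ is the Ornstein–Uhlenbeck flow at time $\frac12\log(1+v)$. Along this flow, the divergence decreases at rate $\mathcal J$, the $W_2$-speed is at most $\sqrt{\mathcal J}$, and $\mathcal J$ does not increase (see also Ambrosio et al., 2008, Chapter 11). Integration and the Cauchy–Schwarz inequality give the stated forms.

We also use the Donsker–Varadhan bound: for every bounded critic $T$,

$$
I(U;V)\ge \mathbb E_{\mathbb P_{U,V}}T-\log\mathbb E_{\mathbb P_U\otimes\mathbb P_V}e^T. \tag{1}
$$

### 2.2 Noise-injected Deep InfoMax

Put $U=f(X)\in\mathbb R^d$, $V=f(X')$ and $Z=Z_{\sigma^2}$. We call $f$ *normalized* if $\mathbb EU=0$ and $\operatorname{Var}U_i=1$ for all $i$. Define the capacity and the *gap* at noise variance $v$ by

$$
C(v)=\frac d2\log\Big(1+\frac1v\Big),\qquad \Delta(v)=C(v)-I(V;U+Z_v).
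$$

Expanding the mutual information into entropies and using $\mathbb E\|U\|^2=d$ gives the decomposition of Butakov et al. (2025):

$$
\Delta(v)=M(v)+A(v),\qquad M(v)=h(\phi_{1+v})-h(U+Z_v),\qquad A(v)=I(U;U+Z_v\mid V). \tag{2}
$$

Here $M$ is the divergence from Statement 2.1. Both terms are non-negative, and both are non-increasing in $v$ by data processing.

**Theorem 2.2** (Butakov et al., 2025). *Let $f$ be normalized, let the vectors involved be absolutely continuous, and let $\mathbb P(X=X'\mid X)\ge\alpha>0$. Then $I(V;U+Z)\le C(\sigma^2)$. Equality holds if and only if $U\sim\gamma$ and $f$ is weakly invariant, meaning that $U=g(U)=g(V)$ a.s. for some $g$. In addition,*

$$
\mathrm D(U\|\gamma)\le I(Z;U+Z)-I(V;U+Z)-d\log\sigma. \tag{3}
$$

**Remark 2.3.** Since $I(Z;U+Z)=h(U+Z)-h(U)$, the right-hand side of (3) equals $\mathrm D(U\|\gamma)+A(\sigma^2)$. It contains the quantity being estimated, so (3) gives no guarantee in terms of the objective alone.

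## 3 Deep InfoMax away from the optimum

From now on, the joint law of $(X,X')$ is arbitrary, and no densities are assumed. We suppose that $f$ is normalized and that, for some $\delta>0$,

$$
I(f(X');f(X)+Z)\ge C(\sigma^2)-\delta. \tag{4}
$$

Our bounds are expressed through the *resolution* $r\le\sigma$, defined by

$$
\ell=\log_+\frac1\delta,\qquad r^2=\frac{\sigma^2}{\max\{1,\ \ell/(64d)\}}. \tag{5}
$$

The plan is to show that $f$ is also nearly optimal at noise level $r$. The first step reduces the noise in total variation. It is a logarithmic convexity estimate of the kind known for the backward heat equation (Agmon & Nirenberg, 1963), arranged so that the dependence on $d$ is explicit.

**Lemma 3.1.** *For probability measures $P,Q$ on $\mathbb R^d$ and $0<\theta\le1$,*

$$
\mathrm{TV}(P*\phi_{\theta\sigma^2},Q*\phi_{\theta\sigma^2})\le 2^{d/2}\,\mathrm{TV}(P*\phi_{\sigma^2},Q*\phi_{\sigma^2})^{\theta/4}.
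$$

The second step returns to entropies. Comparing them directly would cost a factor depending on the noise level and on the tails. Entropy increments can be compared without that cost, by the mixture argument of Alicki & Fannes (2004) and Winter (2016).

**Lemma 3.2.** *Let $P,Q$ have finite second moments, and let $0<v\le w\le 2v$. Then*

$$
\big|[h(P*\phi_w)-h(P*\phi_v)]-[h(Q*\phi_w)-h(Q*\phi_v)]\big|\le 2d\,\mathrm{TV}(P*\phi_{v/2},Q*\phi_{v/2})^{1/2}.
$$

Applying both lemmas to the two terms of (2), over dyadic noise levels, gives the following.

**Theorem 3.3** (Extrapolation in the noise level). *Under (4), for every $v\ge r^2$,*

$$
C(v)-\delta-3e^{-dv/r^2}\ \le\ I(f(X');f(X)+Z_v)\ \le\ C(v).
$$

### 3.1 Gaussian distribution matching

We can now bound the distance from the noiseless embeddings to the prior.

**Theorem 3.4** (Quantitative Gaussian distribution matching). *Let $d\ge1$ and $\sigma>0$, and let a normalized encoder satisfy (4).*

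*(a) The embeddings satisfy*

$$
W_2\big(f(X),\mathcal N(0,\mathrm I)\big)\le\sqrt{2\delta}+r\Big(\sqrt d+\frac32\Big).
$$

*(b) There is a measurable $g$, not depending on $\delta$, such that*

$$
\mathbb E\Big[1-e^{-\|f(X)-g(f(X'))\|^2/(8\sigma^2)}\Big]\le\delta.
$$

*If $\mathbb P(X=X'\mid X)\ge\alpha>0$, the same expectation with $g(f(X))$ in place of $g(f(X'))$ is at most $\delta/\alpha$.*

*(c) For every $v\ge r^2$,*

$$
\mathrm D\big(f(X)\,\|\,\mathcal N(0,\mathrm I)\big)\le\delta+3e^{-dv/r^2}+\frac v2\mathcal J(f(X)).
$$

Letting $\delta\to0$ in (a) and (b) recovers the equality case of Theorem 2.2. Part (c) replaces (3) by a bound that tends to zero with $\delta$, for a suitable $v$, whenever the Fisher information stays bounded. Some regularity is necessary there, because discrete embeddings can have an arbitrarily small gap (Lemma B.1).

Part (a) needs no regularity and cannot be improved beyond constants. Let $\mathcal W(d,\sigma,\delta)$ be the supremum of $W_2^2(f(X),\gamma)$ over all data distributions, augmentations and normalized encoders satisfying (4).

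**Theorem 3.5** (Optimal matching error). *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge1$, $0<\sigma\le1$ and $\delta>0$,*

$$
c_1\ \le\ \frac{\mathcal W(d,\sigma,\delta)}{\min\Big\{d,\ \delta+\dfrac{\sigma^2d^2}{d+\log_+(1/\delta)}\Big\}}\ \le\ c_2.
$$

*The lower bound holds already for $X'=X$ and absolutely continuous embeddings, that is, under the assumptions of Theorem 2.2.*

The theorem describes a plateau. The worst-case squared error per coordinate falls linearly with the gap until it reaches order $\sigma^2$. It then remains of order $\sigma^2$ throughout the range $e^{-d}\le\delta\le\sigma^2d$. Guaranteeing a squared error $\varepsilon^2\ll\sigma^2$ per coordinate requires $\log(1/\delta)$ of order at least $d\sigma^2/\varepsilon^2$.

### 3.2 Low-dimensional projections

Normality is often tested on projections of the embeddings. For these, the ambient dimension plays no role.

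**Corollary 3.6.** *Let $\sigma\le1$, and let $\Pi$ be a $k\times d$ matrix with orthonormal rows. If (4) holds with $\delta\le k$, then*

$$
W_2\big(\Pi f(X),\mathcal N(0,\mathrm I_k)\big)\le14\sqrt\delta+r_k\Big(\sqrt k+\frac32\Big),
$$

*where $r_k$ is given by (5) with $k$ in place of $d$. This is optimal up to an absolute constant.*

### 3.3 Lossy augmentations

Let $t=I(f(X');f(X))$ be the noiseless DIM objective, so that $t\le I(X';X)$. For augmentations such as additive Gaussian noise on bounded inputs, $I(X';X)$ is finite. In that case the capacity is out of reach for every encoder.

**Theorem 3.7** (Improved capacity bound). *For every $d\ge1$, $\sigma>0$ and normalized encoder with $I(f(X');f(X))\le t$,*

$$
I(f(X');f(X)+Z)\le\frac d2\log\Big(1+\frac1{\sigma^2}\Big)-\exp\big(-600\,\sigma^2d\,e^{2t/d}\big).
$$

*Let $\Delta^*(t)$ be the infimum of $\Delta(\sigma^2)$ over all data distributions, augmentations and encoders of this kind. If $\sigma\le1$ and $t\ge C(\sigma^2)+3d$, then*

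$$
\frac1{30}\,\sigma^2d\,e^{2t/d}\le\log\frac1{\Delta^*(t)}\le600\,\sigma^2d\,e^{2t/d}.
$$

For large $t$, the constant is governed by sphere packing. Let $\kappa_d$ be the Hermite constant, that is, the largest squared minimal distance of a lattice of determinant one in $\mathbb R^d$. Write $\widehat F(\xi)=\int F(x)e^{-2\pi i\langle\xi,x\rangle}dx$. Following Cohn & Elkies (2003), let $\kappa_d^{\mathrm{LP}}$ be the infimum of $\rho^2$ over all real even Schwartz functions $F$ with

$$
F(0)=\widehat F(0)=1,\qquad\widehat F\ge0,\qquad F(x)\le0\ \text{ for }\|x\|\ge\rho. \tag{6}
$$

**Theorem 3.8** (Sphere packing form). *For fixed $d$ and $\sigma\le1$,*

$$
\frac{2\pi}{e}\,\frac{\sigma^2}{1+\sigma^2}\,\kappa_d
\le\liminf_{t\to\infty}\frac{\log(1/\Delta^*(t))}{e^{2t/d}}
\le\limsup_{t\to\infty}\frac{\log(1/\Delta^*(t))}{e^{2t/d}}
\le\frac{2\pi}{e}\,\sigma^2\kappa_d^{\mathrm{LP}}.
$$

It is known that $\kappa_8=\kappa_8^{\mathrm{LP}}=2$ (Viazovska, 2017) and $\kappa_{24}=\kappa_{24}^{\mathrm{LP}}=4$ (Cohn et al., 2017). In these dimensions the two sides differ only by the factor $1+\sigma^2$, which is one percent at $\sigma=0.1$. The upper bound is proved by building a critic for (1) from a function satisfying (6).

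## 4 Connection to other methods and results

In this section, we relate our bounds to SSRL objectives and to earlier work on Gaussian channels.

**Variational objectives.** Condition (4) only asks for a lower bound on the mutual information. The population value of the Donsker–Varadhan or InfoNCE bound, with any critic, therefore supplies an admissible $\delta$.

**Gaussian regularizers.** LeJEPA (Balestriero & LeCun, 2025) enforces normality through one-dimensional projections. Betser et al. (2026) derive asymptotic normality of low-dimensional projections of InfoNCE representations under alignment and concentration assumptions. Zhao et al. (2026) bound the excess InfoNCE loss on the sphere by a Gaussianity statistic. We bound non-Gaussianity by the excess loss, and we do so for the full joint law.

**Deconvolution.** Calmon et al. (2018) showed that a scalar input within $\delta$ of capacity is within $O(1/\sqrt{\log(1/\delta)})$ of Gaussian in Kolmogorov distance. The same logarithmic order is known for Wasserstein deconvolution in a fixed dimension, under support or moment conditions (Nguyen, 2013; Dedecker & Michel, 2013). What is new in Theorem 3.5 is the joint dependence on $d$, $\sigma$ and $\delta$, under normalization alone.

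**Channel coding.** Our lower bound combines the rate–distortion argument of Polyanskiy & Verdú (2014) with lattice Gaussian inputs, which are known to approach capacity (Ling & Belfiore, 2014). The constraint $I(V;U)\le t$ was studied by Calmon et al. (2018). They obtained doubly exponential bounds on the gap for the scalar channel and noted that no tensorization property was known. Theorems 3.7 and 3.8 treat the vector problem directly. Girish et al. (2026) proved optimality of scalar discrete Gaussians in a different limit, with fixed entropy and vanishing noise.

## 5 Discussion

We have determined, up to absolute constants, the worst-case Wasserstein error of noise-injected DIM at a given value of the objective. The results support three conclusions:

1. Matching at the scale of the injected noise is inexpensive: a gap of order $\sigma^2$ per coordinate is enough.
2. Certifying a much finer match of the joint law requires a gap exponentially small in $d$. For a $k$-dimensional projection, $d$ is replaced by $k$.
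3. Augmentations of finite mutual information impose a strictly lower ceiling on the objective, and lattice embeddings approach that ceiling at the optimal exponential order.

All statements concern population quantities, and we have not optimized the numerical constants. The guarantees of Theorems 3.3 and 3.4 and the improved capacity bound hold for all $\sigma>0$, but we prove optimality only for $\sigma\le1$.

**Future work.** It remains to treat large noise and to remove the factor $1+\sigma^2$ in Theorem 3.8. Uniform DM needs a different argument, since Lemma 3.1 relies on the Gaussian semigroup.

## A Complete proofs

Throughout, $\mu$ is the law of $U$, $\mu^V$ is the conditional law of $U$ given $V$, and $\mu^U$ is the point mass at $U$. The vector $G$ has law $\gamma$. The proofs of Theorems 3.3 and 3.4 use normalization only through $\mathbb E\|U\|^2=d$.

### Proof of Lemma 3.1

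By scaling, assume $\sigma=1$. Put $\nu=(P-Q)/2$ and $\varepsilon=\|\nu*\phi_1\|_1\le1$. For $\operatorname{Re}z>0$, let $\phi_z(x)=(2\pi z)^{-d/2}e^{-\|x\|^2/(2z)}$, with the principal branch. Then

$$
\phi_z*\phi_{z'}=\phi_{z+z'},\qquad\|\phi_z\|_1=\big(|z|/\operatorname{Re}z\big)^{d/2}.
$$

Fix a measurable function $q$ with $|q|\le1$, and set

$$
\Psi(z)=z^{-d/2}\int q(x)\,(\nu*\phi_z)(x)\,dx.
$$

This function is holomorphic on $\operatorname{Re}z>0$. Since $\nu$ has total mass of variation at most one, $|\Psi(z)|\le(\operatorname{Re}z)^{-d/2}$. On the line $\operatorname{Re}z=2$, the factorization $\nu*\phi_z=(\nu*\phi_1)*\phi_{z-1}$ gives

$$
|\Psi(z)|\le\varepsilon\big(|z-1|/|z|\big)^{d/2}\le\varepsilon.
$$

Apply Hadamard's three-lines theorem on the strip $\theta/2\le\operatorname{Re}z\le2$, where $\Psi$ is bounded. At $z=\theta$, the right edge has weight $p=\theta/(4-\theta)\ge\theta/4$. Hence

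$$
|\Psi(\theta)|\le(2/\theta)^{(1-p)d/2}\varepsilon^p\le(2/\theta)^{d/2}\varepsilon^{\theta/4}.
$$

Multiply by $\theta^{d/2}$ and take the supremum over $q$. ∎

### Proof of Lemma 3.2

For a law $R$, take independent $S\sim R$, $N_0\sim\mathcal N(0,\frac v2\mathrm I)$ and $N\sim\mathcal N(0,(w-v)\mathrm I)$. Put $Y=S+N_0+N$ and $\Phi(R)=I(N;Y)$. Then

$$
0\le\Phi(R)\le I(N;N_0+N)\le\frac d2\log3,\qquad\Phi(P*\phi_{v/2})=h(P*\phi_w)-h(P*\phi_v).
$$

Suppose $R=(1-\varepsilon)R_0+\varepsilon R_1$, and let $B$ be the mixture label. It is independent of $N$, so $I(N;Y\mid B)=I(N;Y)+I(N;B\mid Y)$. The last term lies in $[0,H(B)]$. Therefore

$$
-H(B)\le\Phi(R)-(1-\varepsilon)\Phi(R_0)\le\varepsilon\,\frac d2\log3.
$$

Take $\varepsilon=\mathrm{TV}(P*\phi_{v/2},Q*\phi_{v/2})$. Both measures have such a decomposition with a common $R_0$, so their values of $\Phi$ differ by at most $\varepsilon\frac d2\log3+H(B)$. Finally, $\frac12\log3<0.55$ and $H(B)\le\varepsilon\log(e/\varepsilon)\le2e^{-1/2}\sqrt\varepsilon\le1.22\sqrt\varepsilon$. ∎

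### Proof of Theorem 3.3

The upper bound follows from (2). For $v\ge\sigma^2$, the lower bound follows from the monotonicity of $\Delta$. We may thus assume $r^2\le v<\sigma^2$. Then $\ell>64d$, $\delta=e^{-\ell}$ and $r^2=64\sigma^2d/\ell$.

The two terms of (2) can be written as

$$
M(u)=h(\gamma*\phi_u)-h(\mu*\phi_u)=\mathrm D(\mu*\phi_u\,\|\,\gamma*\phi_u),
$$

$$
A(u)=\mathbb E\big[h(\mu^V*\phi_u)-h(\mu^U*\phi_u)\big]=\mathbb E\,\mathrm D(\mu^U*\phi_u\,\|\,\mu^V*\phi_u).
$$

By (4) and Pinsker's inequality,

$$
\mathrm{TV}(\mu*\phi_{\sigma^2},\gamma*\phi_{\sigma^2})^2\le\delta,\qquad
\mathbb E\,\mathrm{TV}(\mu^U*\phi_{\sigma^2},\mu^V*\phi_{\sigma^2})^2\le\delta.
$$

Let $r^2\le u\le\sigma^2$ and $u\le w\le2u$. Apply Lemma 3.2 to the pairs $(\mu,\gamma)$ and $(\mu^U,\mu^V)$, followed by Lemma 3.1 with $\theta=u/(2\sigma^2)$. For each pair, the entropy increments from $u$ to $w$ differ by at most

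$$
2d\,2^{d/4}\big(\mathrm{TV}^2\big)^{u/(32\sigma^2)},
$$

where $\mathrm{TV}$ is taken at noise variance $\sigma^2$. The exponent is at most one, so Jensen's inequality applies to the random pair. Adding the two bounds gives

$$
\Delta(u)-\Delta(w)\le4d\,2^{d/4}\delta^{u/(32\sigma^2)}=4d\,2^{d/4}e^{-2du/r^2}\le1.8\,e^{-du/r^2}. \tag{7}
$$

The last step uses $u\ge r^2$ and $\sup_{x>0}4x\,2^{x/4}e^{-x}=4/\big(e(1-\frac14\log2)\big)<1.8$.

Sum (7) along $u_j=\min\{2^jv,\sigma^2\}$. With $x=dv/r^2\ge1$,

$$
\Delta(v)-\Delta(\sigma^2)\le1.8\sum_{j\ge0}e^{-2^jx}\le1.8\,e^{-x}\sum_{j\ge0}e^{-j}\le3e^{-x}.\qquad∎
$$

### Proof of Theorem 3.4

**(a)** We pass from $\mu$ to $\gamma$ through $\mu_{r^2}$ and $\mu_{\sigma^2}$. The coupling of $U$ with $(U+Z_{r^2})/\sqrt{1+r^2}$ gives

$$
W_2^2(\mu,\mu_{r^2})\le2d\big(1-(1+r^2)^{-1/2}\big)\le dr^2.
$$

Statement 2.1 gives $W_2(\mu_{\sigma^2},\gamma)\le\sqrt{2\delta}$. If $r=\sigma$, we are done.

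Otherwise, let $u_j=\min\{2^jr^2,\sigma^2\}$. Since $A$ is non-increasing, $M(u_j)-M(u_{j+1})\le\Delta(u_j)-\Delta(u_{j+1})$. Statement 2.1 and (7) then yield

$$
W_2^2(\mu_{u_j},\mu_{u_{j+1}})\le2^jr^2e^{-2^jd}.
$$

Hence $W_2(\mu_{r^2},\mu_{\sigma^2})\le r\sum_{j\ge0}2^{j/2}e^{-2^{j-1}}\le\frac32r$. The triangle inequality proves (a).

**(b)** We use the classical comparison of mutual information with the cutoff rate (Gallager, 1968). Let $S\sim P$, and let $Y=S+Z$ have density $p$. Applying Jensen's inequality first given $Y$ and then over $Y$,

$$
\begin{aligned}
-I(S;Y)=2\,\mathbb E\log\sqrt{\frac{p(Y)}{\phi_{\sigma^2}(Y-S)}}
&\le\log\int\Big(\int\sqrt{\phi_{\sigma^2}(y-x)}\,dP(x)\Big)^2dy\\
&=\log\iint e^{-\|x-x'\|^2/(8\sigma^2)}\,dP(x)\,dP(x').
\end{aligned}
$$

Let $\widetilde U$ be a conditionally independent copy of $U$ given $V$. Take $P=\mu^V$, exponentiate, and average over $V$. By Jensen's inequality again,

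$$
\mathbb E\,e^{-\|U-\widetilde U\|^2/(8\sigma^2)}\ge e^{-A(\sigma^2)}\ge1-\delta. \tag{8}
$$

The function $y\mapsto\int e^{-\|x-y\|^2/(8\sigma^2)}d\mu^V(x)$ is positive and continuous, and it vanishes at infinity. It therefore has a maximizer $g(V)$, which can be selected measurably. Replacing $\widetilde U$ by $g(V)$ can only increase the left side of (8), which proves the first claim.

For the second claim, restrict the non-negative integrand in (b) to the event $\{X=X'\}$ and condition on $X$.

**(c)** Combine the last inequality of Statement 2.1 with $M(v)\le\Delta(v)$ and Theorem 3.3. ∎

### Proof of Theorem 3.5

**Upper bound.** The independent coupling gives $W_2^2(U,\gamma)\le2d$. By (5), $r^2\le65\sigma^2d/(d+\ell)$. Theorem 3.4(a) therefore gives

$$
W_2^2(U,\gamma)\le4\delta+\frac{25}2dr^2\le4\delta+\frac{813\,\sigma^2d^2}{d+\ell}.
$$

**Lower bound.** We give two examples, one for each term. In both, $X'=X=U$ and $f$ is the identity, so the gap equals $M(\sigma^2)$.

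For the first, let $\chi(x)=\frac12(\sin2x-2e^{-3/2}\sin x)$. This function is odd, 2-Lipschitz and bounded by one. It satisfies $\mathbb E[G_1\chi(G_1)]=0$, because $\mathbb E[G_1\sin(aG_1)]=ae^{-a^2/2}$. Put $\eta=\min\{1,\sqrt{\delta/d}\}$. Let $U$ have independent coordinates, each with density $1+\eta\chi$ with respect to $\mathcal N(0,1)$.

Then $U$ is normalized. Bounding the divergence of each coordinate by its chi-squared divergence gives $M(\sigma^2)\le\mathrm D(U\|\gamma)\le d\eta^2\le\delta$. Under any coupling of $U$ and $G$,

$$
2\,\mathbb E|U_i-G_i|\ge\mathbb E\chi(U_i)-\mathbb E\chi(G_i)=\eta\,\mathbb E\chi(G_1)^2.
$$

Squaring and summing over $i$,

$$
W_2^2(U,\gamma)\ge\tfrac14\big(\mathbb E\chi(G_1)^2\big)^2\min\{d,\delta\}. \tag{9}
$$

For the second example, define $t$ by $e^{2t/d}=2e^6(d+\ell)/(\sigma^2d)$. Since $\sigma\le1$, we have $t\ge C(\sigma^2)+3d$. Lemma B.1 provides a normalized $U$ with $H(U)\le t$ and gap at most $\exp(-2e^6(d+\ell)/30)\le e^{-\ell}\le\delta$. Under any coupling of $U$ and $G$,

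$$
t\ge I(G;U)\ge h(G)-h(G-U)\ge\frac d2\log\frac d{\mathbb E\|G-U\|^2}.
$$

Consequently,

$$
W_2^2(U,\gamma)\ge de^{-2t/d}=\frac{\sigma^2d^2}{2e^6(d+\ell)}. \tag{10}
$$

To make this example absolutely continuous, replace its law $\mu$ by $\mu_v$. This law is normalized, and its gap is $M(v+(1+v)\sigma^2)\le M(\sigma^2)$. It converges to $\mu$ in $W_2$ as $v\to0$.

The supremum $\mathcal W$ is at least the average of the bounds (9) and (10), which proves the theorem. ∎

### Proof of Corollary 3.6

Let $S=\Pi U$ and $c^2=\mathbb E\|S\|^2/k$, with $c\ge0$. Put $q=\sqrt{(c^2+\sigma^2)/(1+\sigma^2)}$. Data processing and a direct computation give

$$
\begin{aligned}
\delta&\ge\mathrm D\big(S+\Pi Z\,\|\,\mathcal N(0,(1+\sigma^2)\mathrm I_k)\big)\\
&=\mathrm D\big(S+\Pi Z\,\|\,\mathcal N(0,(c^2+\sigma^2)\mathrm I_k)\big)+\frac k2(q^2-1-2\log q).
\end{aligned}
$$

The last term is at least $\frac k2(q-1)^2$. As a function of $c$, the number $q$ is convex, equals $1$ at $c=1$, and is at most $2^{-1/2}$ at $c=0$. Thus $|q-1|\ge(1-2^{-1/2})|c-1|$. It follows that $\sqrt k\,|c-1|\le5\sqrt\delta$, and hence $c\le6$.

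If $c>0$, the display shows that $S/c$, with trivial augmentation, has gap at most $\delta$ at noise level $\sigma/c$. Theorem 3.4(a), after rescaling, gives

$$
W_2\big(S,\mathcal N(0,c^2\mathrm I_k)\big)\le c\sqrt{2\delta}+r_k\big(\sqrt k+\tfrac32\big).
$$

This is trivial if $c=0$. Adding $W_2(\mathcal N(0,c^2\mathrm I_k),\mathcal N(0,\mathrm I_k))=\sqrt k\,|c-1|$ proves the bound, since $6\sqrt2+5<14$.

For optimality, take the $k$-dimensional examples from Theorem 3.5 and append $d-k$ independent standard normal coordinates. This does not change the gap. ∎

### Proof of Theorem 3.7

The first inequality is immediate if the gap exceeds one. Otherwise, it suffices to prove $\ell\le600\sigma^2de^{2t/d}$ for every $\delta\in(0,1]$ satisfying (4). By data processing, $t\ge I(V;U+Z_v)$ for all $v$.

If $\ell\le64d$, take $v=\sigma^2$. Then $t\ge C(\sigma^2)-1$, so $\sigma^2e^{2t/d}\ge e^{-2}$. Hence $\ell\le64e^2\sigma^2de^{2t/d}$.

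If $\ell>64d$, take $v=r^2$. Theorem 3.3 gives

$$
t\ge C(r^2)-\delta-3e^{-d}\ge\frac d2\log\frac{\ell}{64\sigma^2d}-1.11.
$$

Hence $\ell\le64e^{2.22}\sigma^2de^{2t/d}$.

Both constants are below $600$. This proves the first inequality and the upper bound on $\log(1/\Delta^*(t))$. The lower bound is Lemma B.1, applied with $X'=X=U$ and $f$ the identity, for which $I(V;U)=H(U)\le t$. ∎

### Proof of Theorem 3.8

The lower bound follows from the estimate $\Delta^*(t)\le3b\,9^de^{-b}$ of Lemma B.1.

For the upper bound, note that $\Delta^*(t)$ is positive and tends to zero by Theorem 3.7. For each $t$, choose $(U,V)$ with $I(U;V)\le t$ and gap at most $\delta=2\Delta^*(t)$. All limits below are taken as $t\to\infty$, so that $\ell\to\infty$.

Fix $\eta\in(0,1)$ and a pair $(F,\rho)$ satisfying (6). Fix also a smooth compactly supported $\zeta\colon\mathbb R^d\to[0,1]$, and define

$$
\psi(x)=(2\pi)^{d/4}e^{\zeta(x)\|x\|^2/4},\qquad a=\frac{(1-\eta)\sqrt\ell}{2\pi\sigma\rho}.
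$$

Then $\psi^2\phi_1\le1$, and $\psi$ is a constant plus a smooth compactly supported function $\psi_0$. Let $\widetilde U$ be as in (8), so that $I(U;\widetilde U)\le t$. We apply (1) to $(U,\widetilde U)$ with the bounded critic

$$
T(x,y)=\log\psi(x)+\log\psi(y)+\log\big(\widehat F(a(x-y))+a^{-2d}\big).
$$

**Fourier estimate.** By Pinsker's inequality,

$$
|\widehat\mu(\xi)-\widehat\gamma(\xi)|\le\sqrt{2\delta}\,e^{2\pi^2\sigma^2\|\xi\|^2}.
$$

In particular, $\mu\to\gamma$ weakly. The difference is at most $\sqrt2e^{-\eta\ell/4}$ for $\|\xi\|\le(1-\eta/2)\sqrt\ell/(2\pi\sigma)$, and at most $2$ everywhere. Moreover,

$$
\widehat{\psi\mu}-\widehat{\psi\gamma}=(2\pi)^{d/4}(\widehat\mu-\widehat\gamma)+\widehat{\psi_0}*(\widehat\mu-\widehat\gamma).
$$

Since $\widehat{\psi_0}$ decays rapidly, this is $O(\ell^{-m})$ for every $m$, uniformly on $\|\xi\|\le a\rho$. That ball has volume $O(\ell^{d/2})$, so Plancherel's theorem gives

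$$
\int_{\|\xi\|\le a\rho}|\widehat{\psi\mu}(\xi)|^2d\xi\le\int\psi^2\phi_1^2\,dx+o(1)\le1+o(1).
$$

**Negative pairs.** We use the Cohn–Elkies argument with space and frequency exchanged. By (6), $F\le\int\widehat F=1$ everywhere, and $F\le0$ outside the ball of radius $\rho$. Therefore

$$
\iint\widehat F(a(x-y))\psi(x)\psi(y)\,d\mu(x)\,d\mu(y)=\int F(z)\,|\widehat{\psi\mu}(az)|^2dz\le a^{-d}(1+o(1)).
$$

The term $a^{-2d}$ in the critic contributes $O(a^{-2d})$. Thus $\log\mathbb E_{\mu\otimes\mu}e^T\le-d\log a+o(1)$.

**Positive pairs.** By (8) and Markov's inequality, $\mathbb P(\|U-\widetilde U\|>a^{-2})=O(a^4\delta)$. Off this event, the last term of $T$ is at least $-o(1)$, because $\widehat F(0)=1$. On this event, it is at least $-2d\log a$. Since $\delta a^4\log a\to0$ and $\log\psi$ is bounded and continuous,

$$
\mathbb E\,T(U,\widetilde U)\ge2\,\mathbb E\log\psi(G)-o(1).
$$

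**Conclusion.** By (1), $t\ge d\log a+2\,\mathbb E\log\psi(G)-o(1)$. Substituting the value of $a$,

$$
\limsup_{t\to\infty}\ell\,e^{-2t/d}\le\frac{4\pi^2\sigma^2\rho^2}{(1-\eta)^2}\exp\Big(-\frac4d\,\mathbb E\log\psi(G)\Big).
$$

As $\zeta$ increases to $1$, the exponential tends to $1/(2\pi e)$. Let $\eta\to0$ and take the infimum over $(F,\rho)$. ∎

## B Supplementary results on lattice embeddings

This section constructs the embeddings used in the lower bounds. The tools are standard for lattice Gaussians (Banaszczyk, 1993; Ling & Belfiore, 2014). We give the computation because we need exact normalization and constants uniform in $d$.

**Lemma B.1.** *Let $\sigma\le1$ and $t\ge C(\sigma^2)+3d$. Put*

$$
s=\frac{\sigma^2}{1+\sigma^2},\qquad b=\frac{2\pi}e\,\kappa_d\,s\,e^{2t/d}.
$$

*There is a normalized discrete vector $U$ with $H(U)\le t$ and*

$$
C(\sigma^2)-I(U;U+Z)\le3b\,9^de^{-b}\le\exp\big(-\sigma^2d\,e^{2t/d}/30\big).
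$$

*Proof.* **Constants.** The Minkowski–Hlawka theorem gives $\kappa_d\ge\operatorname{vol}(B_d)^{-2/d}\ge d/(2\pi e)$, where $B_d$ is the unit ball. Also $se^{2t/d}\ge e^6$. Hence

$$
b\ge e^{-2}d\,s\,e^{2t/d}\ge12d.
$$

In this range, $\log(3b)\le0.3b$ and $d\log9\le0.2b$, so $3b\,9^de^{-b}\le e^{-b/2}$. Since $s\ge\sigma^2/2$ and $4e^2<30$, the second inequality of the lemma follows.

**The lattice.** Let $L$ attain the Hermite constant, scaled so that $\det L=(2\pi/e)^{d/2}e^t$. Its minimal distance $\lambda$ satisfies $s\lambda^2=b$, and so $\lambda^2\ge2b$. Put

$$
\Theta(a)=\sum_{\omega\in L\setminus\{0\}}e^{-a\|\omega\|^2}.
$$

For $u\ge1$, a volume comparison shows that at most $(1+2\sqrt u)^d\le3^de^{d(u-1)/2}$ points of $L$ satisfy $\|\omega\|^2\le u\lambda^2$. Therefore, whenever $a\lambda^2\ge d$,

$$
\Theta(a)\le3^d\int_1^\infty e^{d(u-1)/2}\,a\lambda^2e^{-a\lambda^2u}\,du\le2\cdot3^de^{-a\lambda^2}. \tag{11}
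$$

Let $\Lambda=2\pi L^*$, where $L^*$ is the dual lattice. Then $\det\Lambda=(2\pi e)^{d/2}e^{-t}$, and Poisson summation reads

$$
\det\Lambda\sum_{x\in\Lambda}\phi_v(x-y)=\sum_{\omega\in L}e^{-v\|\omega\|^2/2}\cos\langle\omega,y\rangle. \tag{12}
$$

Write $\vartheta=\Theta(1/2)$, which is less than one by (11). Define a symmetric random vector $S$ on $\Lambda$ by

$$
\mathbb P(S=x)=\frac{\det\Lambda\;\phi_1(x)}{1+\vartheta}.
$$

**Moments and entropy.** Differentiate (12) twice in $y_i$ at $y=0$, with $v=1$:

$$
1-\mathbb ES_i^2=\frac1{1+\vartheta}\sum_{\omega\in L}\omega_i^2e^{-\|\omega\|^2/2}\ge0. \tag{13}
$$

Let $\beta=d-\mathbb E\|S\|^2$. The function $xe^{-x/4}$ decreases for $x\ge4$. Together with (11), (13) and $\lambda^2\ge2b$, this gives

$$
\tfrac12\lambda^2\vartheta\le\beta\le\lambda^2e^{-\lambda^2/4}\,\Theta(1/4)\le2\cdot3^d\lambda^2e^{-\lambda^2/2}\le4\cdot3^db\,e^{-b}.
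$$

A direct computation and the lower bound on $\beta$ show that

$$
H(S)=t-\beta/2+\log(1+\vartheta)\le t.
$$

**The gap.** We have the identity

$$
\phi_1(x)\,\phi_{\sigma^2}(y-x)=\phi_{1+\sigma^2}(y)\,\phi_s\Big(x-\frac y{1+\sigma^2}\Big).
$$

By (12), the density of $S+Z$ with respect to $\mathcal N(0,(1+\sigma^2)\mathrm I)$ is therefore $(1+R(y))/(1+\vartheta)$, where $|R|\le\Theta(s/2)$. The divergence is at most the variance of this density under the Gaussian, and hence at most $\Theta(s/2)^2\le4\cdot9^de^{-b}$. Consequently,

$$
\begin{aligned}
C(\sigma^2)-I(S;S+Z)&=\mathrm D\big(S+Z\,\|\,\mathcal N(0,(1+\sigma^2)\mathrm I)\big)+\frac\beta{2(1+\sigma^2)}\\
&\le\big(4\cdot9^d+2\cdot3^db\big)e^{-b}\le3b\,9^de^{-b}.
\end{aligned}
$$

**Normalization.** Put $a_i=(\mathbb ES_i^2)^{1/2}$, which lies in $(0,1]$ by (13), and let $U_i=S_i/a_i$. Then $U$ is normalized and $H(U)=H(S)$. Multiplying the $i$-th coordinate of $U+Z$ by $a_i$ and adding independent Gaussian noise of variance $(1-a_i^2)\sigma^2$ reproduces the channel $S\mapsto S+Z$. By data processing, $I(U;U+Z)\ge I(S;S+Z)$. ∎
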